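# The limits of pooled-score tests with win statistics in balanced cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three tests recommended for the net benefit in cluster-randomized trials (CRTs) use the data only through each cluster's wins minus losses against the pooled sample. They are the clustered rank-sum Wald test, the cluster Finkelstein–Schoenfeld test and the permutation test. We study how far any test based on these scores can be extended from identical arms to the null hypothesis of zero net benefit, in balanced trials with $M$ clusters of common size $m$. With one ordinal outcome and $m=5$, all three tests can reject this null with probability one, for example at $M=20$ and $M=100$.

We then find the exact cost of the best repair. Suppose that $m/M\to\infty$, that the comparison rule has an ordered worst stratum such as early death, and that level $\alpha$ is required under arbitrary within-cluster dependence. Consider alternatives with absolute net benefit at least $\Delta/\sqrt M$ and cluster-level variances below a slowly vanishing bound. The maximin power of pooled-score tests converges to $\min[1,\alpha/\{2\Phi(-\Delta/\sqrt{V^*})\}]$, whereas a test using cross-arm scores has power tending to one. The constant $V^*$ depends only on the rule and lies between $31/324$ and $4/3$. It equals $4/3$ for a two-component hierarchy with a clinical margin. The detection threshold is then the critical value of a Wilcoxon test that keeps one individual per cluster.

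**Keywords:** cluster-randomized trial; intransitive dice; maximin power; net benefit; permutation test; type I error rate

## 1 Introduction

Cluster-randomized trials often assess an intervention through several outcomes of unequal clinical importance. Win statistics combine these outcomes by comparing pairs of individuals along a prespecified hierarchy (Finkelstein and Schoenfeld, 1999; Buyse, 2010; Pocock et al., 2012). The net benefit, win ratio, win odds and desirability of outcome ranking (DOOR) share one null hypothesis: a treated individual is as likely to win as to lose against a control individual. This *weak null* allows the two outcome distributions to differ.

Fang et al. (2026) compared six tests of this hypothesis in CRTs. For trials with few clusters they favor the clustered rank-sum Wald test of Fang, Cao and Li (2025), abbreviated FCL, the permutation test, and the cluster Finkelstein–Schoenfeld (FS) test. For the net benefit, all three reduce a cluster to its total score against the pooled sample. The cluster FS test is presented as a test of the weak null. The supporting proofs, however, assume the sharp null for the two randomization tests and equal marginal distributions for FCL. The Wald test of Zhang and Jeong (2021), abbreviated ZJ, scores each cluster against the opposite arm and needs neither assumption.

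For independent ordered outcomes, pooling does limited harm. In a balanced trial with continuous outcomes, the worst asymptotic size of the Wilcoxon test under the weak null is about $0.11$ at nominal level $0.05$ (Birnbaum and Klose, 1957; Pratt, 1964). Phaibulpanich (2026) obtained the sharp constant $16/9$ for the corresponding variance ratio in sample size calculations with ordinal outcomes. For a clustered rank test under unequal variances, Liu and Harrar (2022) reported simulated sizes of about $0.12$. Studentizing with cross-arm scores restores asymptotic validity (Brunner and Munzel, 2000; Chung and Romano, 2016). The closest bound we know for a whole class of tests is that of Zhang, Wu and Meng (2026), who limit the power of tests that see only the two totals of a paired binary table.

These results leave open how badly pooled scores can fail in a CRT, and whether a better variance formula or reference distribution can correct them. We show that the size can equal one. For balanced trials with large clusters of equal size, we also determine the limiting maximin power of *all* valid pooled-score tests against alternatives with small cluster-level variance. It is governed by one constant $V^*$ (Table 1).

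The reason is that clusters compare like intransitive dice, even when individuals are totally ordered. Such dice are known to produce paradoxes in comparisons of several distributions (Thangavelu and Brunner, 2007). Here they produce sampling error that looks, in the pooled scores, like a treatment effect.

**Table 1.** The constant $V^*$, and the rank intracluster correlation (ICC) at which a conventional trial with large clusters has variance $V^*/M$.

| Comparison rule | $V^*$ | Equivalent rank ICC |
|---|---|---|
| One real-valued outcome | between $31/324$ and $1/3$ | between $0.07$ and $0.25$ |
| Death, then a nonfatal event, with unrestricted censoring | between $8/9$ and $4/3$ | between $2/3$ and $1$ |
| Two components, with a margin on the first | $4/3$ | $1$ |

Section 2 sets out the framework and Section 3 states the power bounds. Section 4 gives the example with size one. Section 5 discusses implications and limitations. The Appendix proves the results of Section 3.

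## 2 Formulation of pooled-score tests in cluster-randomized trials

There are $M=2k\ge4$ clusters, each of size $m$. Put $A_i=1$ for $i\le k$, $A_i=0$ otherwise, and $\psi_i=2A_i-1$. A *model* specifies the law of a cluster's outcomes in each arm. Clusters are independent, and dependence within a cluster is unrestricted.

The comparison rule is a measurable antisymmetric function $\mathcal W:\mathcal Y^2\to\{-1,0,1\}$. For distributions $P,Q$ on $\mathcal Y$, write $w(P,Q)=\iint\mathcal W\,dP\,dQ$. If $P_i$ is the empirical distribution of cluster $i$, the pooled scores and the estimated net benefit are
$$S_i=m^2\sum_{l=1}^M w(P_i,P_l),\qquad \widehat W_D=\frac1{k^2m^2}\sum_{i\le k}S_i .$$

A *pooled-score test* is any function $\varphi(S_1,\dots,S_M)\in[0,1]$, read as a rejection probability. It may depend on $M$, $m$ and $\mathcal W$. This class contains the FCL, cluster FS and permutation tests for the net benefit, win odds and DOOR. It also contains the permutation test of the studentized FCL statistic, and every bootstrap applied to the scores.

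A *population* $\Pi=(\Pi_1,\Pi_0)$ is a pair of laws for a random distribution $P$ on $\mathcal Y$. Each model induces a population through the $P_i$. Let $F_a$ be the mean of $P$ under $\Pi_a$, let $H=(F_1+F_0)/2$, and define
$$W_D=w(F_1,F_0),\qquad V=2\sum_{a=0}^1\operatorname{Var}_a w(P,F_{1-a}),\qquad v=2\sum_{a=0}^1\operatorname{Var}_a w(P,H).$$
A test has *level* $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ in every model with $W_D=0$.

The Hoeffding decomposition gives, in every model,
$$\sqrt M(\widehat W_D-W_D)=\sum_{i=1}^M L_i+R,\qquad \sum_i\mathbb E L_i^2=V,\qquad \mathbb ER^2\le 4/M, \tag{1}$$
where the $L_i$ are independent, centered and bounded by $4/\sqrt M$.

Let $\widehat v$ and $\widehat V$ be the sample versions of $v$ and $V$. The FCL and ZJ variance estimators are $\widehat v/M$ and $\widehat V/M$. Each empirical score $w(P_i,\widehat H)$ or $w(P_i,\widehat F_a)$ lies in $[-1,1]$ and has mean squared error $O(1/M)$ about $w(P_i,H)$ or $w(P_i,F_a)$. Hence, with an absolute constant $C$,
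$$\mathbb E|\widehat v-v|+\mathbb E|\widehat V-V|\le C/\sqrt M. \tag{2}$$

Our one condition on the rule is that an ordered stratum can be placed below a copy of the outcome space.

**(R)** There are measurable maps $\iota:\mathcal Y\to\mathcal Y$ and $\kappa:(0,1)\to\mathcal Y$ such that, for all arguments,
$$\mathcal W(\iota y,\iota y')=\mathcal W(y,y'),\qquad \mathcal W(\kappa x,\kappa x')=\operatorname{sign}(x-x'),\qquad \mathcal W(\iota y,\kappa x)=1.$$

Three standard rules satisfy (R).

- The *rank rule* is $\operatorname{sign}(y-y')$ on $\mathbb R$. Take $\iota y=1+e^y$ and $\kappa x=x$.
- The *time-to-event rule* compares censored event times over the pair's common follow-up, in order of priority and with death first. Let $\iota$ add one to all times, and let $\kappa x$ be death at time $x$ with no other event.
- The *margin rule* on $[0,\infty)\times\mathbb R$ equals $\operatorname{sign}(y_1-y_1')$ if $|y_1-y_1'|>1$, and $\operatorname{sign}(y_2-y_2')$ otherwise. Take $\iota y=(y_1+2,y_2)$ and $\kappa x=(0,x)$.

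## 3 Developing the power bounds

### 3.1 Maximin power

Call a population *regular* if $w(P,H)=0$ almost surely in both arms, so that every cluster breaks even against the pooled distribution. Regularity implies $W_D=0$ and $v=0$, but it does not imply $V=0$. Define
$$V^*=\sup\{V(\Pi):\Pi\text{ is regular}\}.$$

**Theorem 3.1.** *Assume (R). Let $M\to\infty$ with $m/M\to\infty$, and let $\eta_M\to0$ with $\eta_M\sqrt M/\log M\to\infty$. For fixed $\Delta>0$, let $\mathcal A_M$ be the set of models with*
$$|W_D|\ge\Delta/\sqrt M,\qquad \max(v,V)\le\eta_M .$$
*Then, with the supremum taken over all level-$\alpha$ pooled-score tests,*
$$\sup_\varphi\ \inf_{\mathcal A_M}\mathbb E\varphi\ \longrightarrow\ \min\left\{1,\ \frac{\alpha}{2\Phi(-\Delta/\sqrt{V^*})}\right\}. \tag{3}$$
*If the test may also use $\widehat V$, the limit is one for every $\Delta>0$.*

Over $\mathcal A_M$, the effect is a diverging number of standard errors from zero. Nevertheless, a valid pooled-score test can have power tending to one uniformly only if $\Delta\ge z_{1-\alpha/2}\sqrt{V^*}$. Enlarging the clusters does not lower this threshold.

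For comparison, a continuous outcome with identical arms and rank ICC $\rho$ has $V=\frac43\{1+(m-1)\rho\}/m$. The threshold is therefore the critical value of a conventional trial with large clusters and rank ICC $3V^*/4$.

### 3.2 The constant for specific comparison rules

Call a population *tie-free* if two independent draws from $H$ tie with probability zero.

**Theorem 3.2.**

*(a) Every rule satisfying (R) has $31/324\le V^*\le4/3$.*

*(b) The margin rule has $V^*=4/3$.*

*(c) For odd $n\ge3$, the time-to-event rule with $n-1$ components and unrestricted censoring has*
$$V^*\ge\frac43\left(1-\frac{4n-3}{n^3}\right).$$
*In particular, $V^*\ge8/9$ for two components.*

*(d) The rank rule has $V^*\le1/3$.*

*Each lower bound in (a)–(c) is the value of $V$ for a tie-free regular population.*

### 3.3 Random-effects models

The null models behind Theorem 3.1 fix part of each cluster's composition. When $m\to\infty$ first, this feature can be removed. In a *random-effects model*, each cluster draws a distribution from a population, and its members are independent draws from that distribution.

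Let $B_0$ and $B_1$ be the images under $\kappa$ of the uniform laws on $(0,\frac12)$ and $(\frac12,1)$, and put $G_p=(1-p)B_0+pB_1$. Fix $\varepsilon\in(0,1)$ and let $\lambda=(1-\varepsilon)^2$. For $|\theta|\le\lambda$, consider the alternative in which cluster $i$ samples from
$$G_{p_i},\qquad p_i=\tfrac12+\psi_i\theta/2+b_i. \tag{4}$$
The $b_i$ are independent with a common density on $[-\varepsilon^2/4,\varepsilon^2/4]$. This is a linear random-intercept model for a binary component, followed by a continuous component that carries no treatment or cluster effect. Its net benefit is $\theta$.

**Theorem 3.3.** *Assume (R). For each $M$ and $m$, take a pooled-score test that has level $\alpha$ over tie-free random-effects models, and let $\beta_{M,m}(\theta)$ be its power under (4).*

*(a) For every $M$ and every such density of the $b_i$,*
$$\limsup_{m\to\infty}\ \mathbb E\,\beta_{M,m}\!\left(\frac{\lambda Z}{4M}\right)\le\alpha,$$
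*where $Z$ is a sum of $M$ independent fair signs.*

*(b) Let $b_i$ be $N(0,\sigma_M^2)$ conditioned on $|b_i|\le\varepsilon^2/4$, where $\sigma_M^2\le M^{-1/3}$ and $\sigma_M^2\sqrt M/\log M\to\infty$. For every $\Delta>0$ and every tie-free regular population with $V(\Pi)>0$,*
$$\limsup_{M\to\infty}\ \limsup_{m\to\infty}\ \inf_{\Delta/\sqrt M\le|\theta|\le\lambda}\beta_{M,m}(\theta)\le\frac{\alpha}{2\Phi\big(-\Delta/\{\lambda\sqrt{V(\Pi)}\}\big)} .$$

These models have no ties, so Theorem 3.3 also covers tests that use tie counts. In particular, it covers the win ratio versions of pooled-score tests.

Part (a) shows that guaranteeing any fixed power above $\alpha$ requires effects of order at least $M^{-1/2}$, however small the random intercepts are. When $|b_i|\le1/M$, the full data can detect effects of order $M^{-1}$.

To see this, let $\bar D$ and $s^2$ be the mean and sample variance of the independent variables $w(P_i,P_{k+i})$, $i\le k$. By the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4), in every model
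$$|\bar D-W_D|\le\sqrt{\frac{2s^2\log(4/\alpha)}{k}}+\frac{14\log(4/\alpha)}{3(k-1)}$$
with probability at least $1-\alpha$. Under (4), these variables converge to $\theta+b_i-b_{k+i}$ as $m\to\infty$. The resulting level-$\alpha$ test therefore has limiting power one whenever $|\theta|\ge C_\alpha/M$.

## 4 An illustrative example

Use the rank rule. Give each cluster an independent sign $\zeta_i$, and assign it a four-sided die as follows.

| | $\zeta_i=+1$ | $\zeta_i=-1$ |
|---|---|---|
| Intervention | $(3,3,6,6)$ | $(0,4,7,7)$ |
| Control | $(2,2,5,9)$ | $(1,1,8,8)$ |

**Theorem 4.1.** *Both models below have $W_D=0$. All tests are two-sided tests for the net benefit at nominal level $0.05$.*

*(a) Let $\mathbb P(\zeta_i=1)=5/8$. Let each cluster consist of the four faces of its die and a fifth outcome, equal to $-2$ under intervention and $-1$ under control. For every even $M\ge10$ not divisible by $8$, the FCL, cluster FS and fully enumerated permutation tests reject with probability one. Here FCL divides a nonzero estimate by a zero standard error.*

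*(b) Let the signs be fair, and let each cluster consist of $m$ independent rolls of its die. For fixed $m$ and $M\to\infty$, the rejection probability of each of the three tests tends to*
$$2\Phi\left(-z_{0.975}\sqrt{\frac{337}{16(m+25)}}\right).$$

*Proof.* Count wins minus losses over the sixteen pairs of faces. A die with sign $\zeta$ scores as follows against a die with sign $\zeta'$:

- $2(\zeta+\zeta')$ for intervention against control;
- $-2(\zeta-\zeta')$ within the intervention arm;
- $2(\zeta-\zeta')$ within the control arm.

On summing over all opponents, the cluster's own sign cancels. If $Q_i$ is the uniform distribution on the faces of die $i$, then
$$16\sum_lw(Q_i,Q_l)=2\psi_iZ,\qquad Z=\sum_l\zeta_l. \tag{5}$$

(a) Comparisons between a fifth outcome and a face cancel, so the fifth outcomes lower each intervention-against-control count by one. The mean count is $2(\frac14+\frac14)-1=0$, and $S_i=\psi_i(2Z-k)$. This is never zero, because $Z$ is even and $4\nmid k$.

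The scores are thus constant within arms and nonzero, which proves the claim for FCL. The FS statistic has absolute value $\sqrt{M-1}\ge3$, above both the normal and the $t_{M-2}$ critical values. The permutation $p$-value is $2/\binom Mk\le2/252$.

(b) The scores of the individual outcomes are:

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $8w(\delta_y,F_1)$ | −7 | −6 | −6 | −4 | −1 | 0 | 2 | 6 | 8 | 8 |
| $8w(\delta_y,F_0)$ | −8 | −6 | −2 | 0 | 0 | 1 | 2 | 2 | 4 | 7 |

The score against $H$ has mean zero on each die, so the population of dice is regular. Its second moment under $H$ is $337/1024$. The score against the opposite arm has die means $\pm1/8$. Its average within-die variance is $9/64$ under intervention and $41/64$ under control. Hence
$$v=\frac{337}{256m},\qquad V=\frac{m+25}{16m}.$$
By (1) and (2), the FCL and FS statistics converge to $N(0,V/v)$. The normalized scores $S_i/(Mm^2)$ are bounded, and their mean square tends to $v/4>0$. By the finite-population central limit theorem, the permutation critical value of the FS statistic tends to $z_{0.975}$. ∎

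The limit in (b) is $0.18$ at $m=20$, the mean cluster size simulated by Fang et al. (2026). It is $0.34$ at $m=63$, about the mean cluster size of the STRIDE trial that they reanalyze, and it tends to one as $m$ grows. Both models have $V>0$, so ZJ has the correct asymptotic level in each.

Part (b) also shows that bounded scores with positive variances do not make $v$ the asymptotic variance. That identification, made in Theorem 3.1 of Fang, Cao and Li (2025), needs a further restriction such as $F_1=F_0$.

## 5 Discussion

Pooled and cross-arm scores give the same estimate of the net benefit, but they carry different information about its variance. The assumption of equal marginal distributions in the analysis of FCL by Fang et al. (2026) cannot be weakened to zero net benefit. Under the conditions of Theorem 3.1, every correction computed from pooled scores incurs the loss in (3). Efficient inference on the weak null therefore needs further information, such as the cross-arm scores. None of this affects the exactness of the permutation test under the sharp null.

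The results have several limitations. First, they are worst-case statements, and they do not show how often strongly cyclic cluster populations occur in practice. Second, the exact limit is proved for balanced allocation, equal cluster sizes and $m/M\to\infty$, and Theorem 3.3 gives no explicit cluster size. Third, the populations in Theorem 3.2(c) have censoring patterns that vary between clusters and arms. Finally, the exact values of $V^*$ for the rank rule and the time-to-event rule remain open.

## A.1 Preliminary constructions

Condition (R) is assumed throughout, and TV denotes total variation distance. For a population $\Pi$, put $h(Q)=w(Q,H)$ and
$$w^\circ(Q,Q')=w(Q,Q')-h(Q)+h(Q'),\qquad V^\circ(\Pi)=2\sum_a\operatorname{Var}_a\{w(Q,F_{1-a})-h(Q)\}.$$
Since $\mathbb E_1h=-\mathbb E_0h=W_D/2$, the kernel $w^\circ$ has cross-arm mean zero. For each $Q$, it also averages to zero over $Q'\sim(\Pi_1+\Pi_0)/2$.

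Comparisons between different strata cancel, so
$$w\big((1-\delta)\iota Q+\delta G_p,\ (1-\delta)\iota Q'+\delta G_{p'}\big)=(1-\delta)^2w(Q,Q')+\delta^2(p-p'). \tag{6}$$

**Lemma A.1.** *Let $\Pi$ have $W_D=0$ and $v\le\eta^3$, where $0<\eta<1/4$. Let $\Pi'$ be $\Pi$ conditioned in each arm on $|h|\le\eta$, and let $h'$ be its pooled score function. With an absolute constant $C$:*

*(i) $|h'|\le2\eta$ almost surely under $\Pi'$, and $|V^\circ(\Pi')-V(\Pi)|\le C\eta$;*

*(ii) $V(\Pi)\le V^*+C\sqrt\eta$.*

*Proof.* We have $\mathbb E_ah^2\le\eta^3/2$, so conditioning removes mass at most $\eta/2$ from each arm. Therefore $|w(Q,F_a')-w(Q,F_a)|\le\eta$ for all $Q$, and $|h'|\le2\eta$ on the retained set. On that set, $w(Q,F'_{1-a})-h'(Q)$ is within $3\eta$ of $w(Q,F_{1-a})$. All these variables are bounded, which gives (i).

For (ii), let $\delta=2\sqrt\eta$ and map $Q\sim\Pi_a'$ to $(1-\delta)\iota Q+\delta G_{p(Q)}$, where
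$$p(Q)=\tfrac12-(1-\delta)^2h'(Q)/\delta^2\in[0,1].$$
By (6), the images compare through $(1-\delta)^2$ times the kernel $w^\circ$ of $\Pi'$. They form a regular population, so $(1-\delta)^4V^\circ(\Pi')\le V^*$. Now apply (i). ∎

**Lemma A.2.** *Let $\ell\ge2$ and $N\ge3\ell+1$ be integers. There are lists $D_u$ of $N$ outcomes in the range of $\kappa$, indexed by the integers $|u|\le\ell^2/2-1$, such that the wins minus losses of $D_u$ against $D_{u'}$ equal $u-u'$.*

*Proof.* The integer $u+\lfloor3\ell^2/2\rfloor$ lies in $[\ell^2,2\ell^2)$. Write it as
$$\ell q+y=\ell(q-y)+(\ell+1)y,\qquad 0\le y<\ell,\quad 0<q-y<2\ell.$$
Form three groups of sizes $\ell,\ell,\ell+1$, and give each group two consecutive levels out of six increasing levels. Put a total of $q-y$ members of the first two groups, and $y$ members of the third, on their group's upper level. Put the other group members on their lower level, and all remaining individuals on a seventh, lowest level.

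Comparisons between different groups cancel. A group of size $g$, with $t$ and $t'$ members on the upper level in the two lists, contributes $t(g-t')-(g-t)t'=g(t-t')$. These contributions sum to $u-u'$. ∎

The next lemma is a second-moment bound for a permutation mixture. Han and Niles-Weed (2024) give a general theory of such mixtures; an elementary estimate suffices here.

**Lemma A.3.** *Fix a population $\Pi$ and $c>0$, and let $0<\lambda=\lambda_M\le1$. Draw $Q_i\sim\Pi_{A_i}$ independently and put*
$$x_i=\lambda\Big\{M^{-1}\sum_lw(Q_i,Q_l)-h(Q_i)\Big\},\qquad \mu_a=k^{-1}\sum_{i:A_i=a}x_i .$$
*Independently, let the $b_i$ be independent $N(0,\sigma^2)$ variables conditioned on $|b_i|\le c$, where $\sigma^2\le M^{-1/3}$ and $\sigma^2\sqrt M/\log M\to\infty$. Then:*

*(i) $\max_i|x_i|\le3\sqrt{\log M/M}$ with probability at least $1-2/M$;*

*(ii) $\sqrt M(\mu_1-\mu_0)/\lambda$ converges in law to $N(0,V^\circ(\Pi))$;*

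*(iii) $\mathrm{TV}\{(b_i+x_i)_i,\ (b_i+\mu_{A_i})_i\}\to0$.*

*Proof.* Given $Q_i$, the sum $\sum_{l\ne i}w(Q_i,Q_l)$ has independent terms in $[-1,1]$, and its mean is within one of $Mh(Q_i)$. Hoeffding's inequality bounds the probability of a deviation above $2\sqrt{M\log M}$ by $2M^{-2}$. A union bound gives (i).

Next, $\mu_1-\mu_0=\lambda k^{-2}\sum_{i\le k<l}w^\circ(Q_i,Q_l)$. The Hoeffding decomposition for $w^\circ$ gives (ii).

For (iii), we may drop the conditioning of the $b_i$, since $M\,\mathbb P\{|N(0,\sigma^2)|>c\}\to0$. The law of $x$ is invariant under permutations within arms. We may therefore apply to $x$ an independent uniform permutation $\pi$ of this kind.

Condition on a value of $x$ satisfying (i). Put $d_i=x_i-\mu_{A_i}$, so that $|d_i|\le K=6\sqrt{\log M/M}$. The chi-squared divergence of the law of $(b_i+d_{\pi(i)})_i$ from $N(0,\sigma^2I)$ satisfies
$$1+\chi^2=\mathbb E_\pi\exp\Big(\sigma^{-2}\sum_id_id_{\pi(i)}\Big).$$
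The sum has mean zero, because $d$ sums to zero in each arm. A transposition changes it by at most $4K^2$. Revealing $\pi(1),\dots,\pi(M)$ in turn thus gives a martingale with increments bounded by $4K^2$. By the Azuma–Hoeffding bound,
$$1+\chi^2\le\exp(8MK^4/\sigma^4)\longrightarrow1 .$$
Use $\mathrm{TV}\le\sqrt{\chi^2}$ and average over $x$. ∎

## A.2 Proof of the maximin power formula (Theorem 3.1)

**No pooled-score test exceeds (3).** We construct one null model whose scores are close in total variation to those of a mixture of models with small variance.

Fix a small $\varepsilon\in(0,1/4)$ and a regular population with $V\ge V^*-\varepsilon/2$. Replace each of its distributions by the empirical distribution of $r$ independent draws. This preserves $F_1$ and $F_0$, does not decrease $V$, and gives $v\le4/r$. For a large fixed $r$, Lemma A.1(i) then yields a population $\Pi$ of empirical distributions of $r$ outcomes with
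$$|h|\le\varepsilon^2/8,\qquad V^\circ(\Pi)\ge V^*-\varepsilon>0.$$
Positivity holds for small $\varepsilon$ by Theorem 3.2(a), which is proved independently below.

Let $j$ be the largest multiple of $M$ with $jr\le(1-4\varepsilon)m$. Put
$$\lambda=(jr/m)^2,\qquad \ell=\lfloor\varepsilon m\rfloor,\qquad \sigma^2=\min(\eta_M/5,\,M^{-1/3}).$$
Because $m/M\to\infty$, we have $\lambda\to(1-4\varepsilon)^2$. Take $Q_i,b_i,x_i,\mu_a$ as in Lemma A.3 with $c=\varepsilon^2/4$, and take independent variables $\xi_i$ uniform on $[0,1)$.

*The null model.* Cluster $i$ consists of $j$ copies of each of the $r$ outcomes of $\iota Q_i$, together with the list $D_{U_i}$ of length $m-jr$, where
$$U_i=\big\lfloor m^2\{b_i-\lambda h(Q_i)\}+\xi_i\big\rfloor .$$
For large $M$ this list exists, since $|U_i|\le3\varepsilon^2m^2/8+1\le\ell^2/2-1$ and $m-jr\ge3\ell+1$. The clusters are independent, and identically distributed within arms. They satisfy
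$$m^2w(P_i,P_l)=(jr)^2w(Q_i,Q_l)+U_i-U_l .$$
Since $\mathbb E\lfloor t+\xi_i\rfloor=t$, the net benefit is $\lambda$ times the cross-arm mean of $w^\circ$, which is zero.

Let $T_i=(jr)^2M^{-1}\sum_lw(Q_i,Q_l)$. Each $T_i$ is an integer, because $r^2w(Q_i,Q_l)$ is an integer and $M$ divides $j$. Also $\sum_iT_i=0$. Consequently
$$S_i=MX_i-\sum_lX_l,\qquad X_i=U_i+T_i=\lfloor m^2(b_i+x_i)+\xi_i\rfloor. \tag{7}$$

*The comparison models.* For fixed $\mu=(\mu_1,\mu_0)$ with $|\mu_a|\le\varepsilon^2/8$, let cluster $i$ be the list $D_{X_i'}$ of length $m$, where
$$X_i'=\lfloor m^2(b_i+\mu_{A_i})+\xi_i\rfloor .$$
Its scores are $MX_i'-\sum_lX_l'$. This model has $W_D=\mu_1-\mu_0$ and, for large $M$,
$$v=V\le4\sigma^2+m^{-4}\le\eta_M.$$
It therefore belongs to $\mathcal A_M$ whenever $|\mu_1-\mu_0|\ge\Delta/\sqrt M$.

*Conclusion.* Let $\varphi$ be any level-$\alpha$ pooled-score test. By Lemma A.3(iii), replacing $x_i$ by $\mu_{A_i}$ in (7) changes $\mathbb E\varphi$ by $o(1)$, uniformly in $\varphi$. The random pair $\mu$ is independent of $(b,\xi)$. Conditioning on it gives
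$$\alpha+o(1)\ \ge\ \mathbb P\Big(\max_a|\mu_a|\le\varepsilon^2/8,\ |\mu_1-\mu_0|\ge\Delta/\sqrt M\Big)\ \inf_{\mathcal A_M}\mathbb E\varphi .$$
By Lemma A.3(i) and (ii), the probability tends to $2\Phi[-\Delta/\{(1-4\varepsilon)^2\sqrt{V^\circ(\Pi)}\}]$. Letting $\varepsilon\to0$ bounds the limit superior by the right side of (3).

**A pooled-score test attains (3).** Let $\gamma>0$ be smaller than the right side of (3). Choose $0<\Delta'<\Delta$ and $\bar V>V^*$ with $2\gamma\Phi(-\Delta'/\sqrt{\bar V})<\alpha$. By Lemma A.1(ii), there is $\tau>0$ such that every null model with $v\le2\tau$ has $V\le\bar V$. Define
$$\varphi=\gamma\,\mathbb I\{\widehat v\le\tau,\ \sqrt M|\widehat W_D|\ge\Delta'\}.$$

Consider any sequence of null models. Along terms with $v>2\tau$, (2) gives $\mathbb E\varphi\to0$. Among the other terms, every subsequence has a further subsequence with $V\to V_\infty\le\bar V$. There, (1) and Lindeberg's theorem give $\sqrt M\widehat W_D\to N(0,V_\infty)$ in law, with $V_\infty=0$ allowed. Thus the supremum of $\mathbb E\varphi$ over all null models is below $\alpha$ for large $M$.

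Uniformly over $\mathcal A_M$, (1) and (2) show that $\widehat v$ and $\sqrt M(\widehat W_D-W_D)$ tend to zero in probability. The power therefore tends uniformly to $\gamma$, which proves (3).

**Tests using $\widehat V$.** The same argument applies to $\mathbb I\{\widehat V\le\tau,\ \sqrt M|\widehat W_D|\ge\Delta/2\}$. Its limiting size is at most $2\Phi\{-\Delta/(2\sqrt{2\tau})\}$, which is below $\alpha$ for small $\tau$. Its power tends to one uniformly over $\mathcal A_M$. ∎

## A.3 Proof of the bounds on $V^*$ (Theorem 3.2)

In a regular population, $w(P,F_{1-a})=-w(P,F_a)$. Hence
$$V=2\sum_a\mathbb E_a\,w(P,F_a)^2. \tag{8}$$
Write $h_a(y)=w(\delta_y,F_a)$.

**(a)** The upper bound uses the counting of circular triads of Kendall and Babington Smith (1940). Let $Y_1,Y_2,Y_3$ be independent draws from $F_a$, and put $s=\mathcal W(Y_1,Y_2)$, $t=\mathcal W(Y_2,Y_3)$, $u=\mathcal W(Y_3,Y_1)$. The multilinear function $st+tu+us$ is at least $-1$ on $[-1,1]^3$. Therefore
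$$3\int h_a^2\,dF_a=-\mathbb E(st+tu+us)\le1.$$
Jensen's inequality and (8) give $V\le4/3$.

For the lower bound, take Efron's dice (Gardner, 1970):
$$Q^1=(0,0,4,4,4,4),\quad Q^2=(3,3,3,3,3,3),\quad Q^3=(2,2,2,2,6,6),\quad Q^4=(1,1,1,5,5,5).$$
They satisfy $w(Q^t,Q^{t+1})=1/3$ cyclically, $w(Q^3,Q^1)=1/9$ and $w(Q^2,Q^4)=0$. Give them weights $(\frac12,\frac12,0,0)$ under intervention and $(0,\frac1{12},\frac12,\frac5{12})$ under control.

The pooled weights are $(6,7,6,5)/24$, and each die scores zero against them. The scores against $F_1$ are $(\frac16,-\frac16,-\frac19,\frac16)$, and those against $F_0$ are their negatives. Thus
$$V=2\left(\tfrac1{36}+\tfrac1{72}+\tfrac1{162}\right)=\tfrac{31}{324}.$$
Adding independent uniform noise on $(0,1)$ to every roll removes ties and preserves $w$. Rescaling into $(0,1)$ and applying $\kappa$ transfers the population to any rule satisfying (R).

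**(b)** We use a cycle of the kind described by Tversky (1969). Let $P$ be the point mass at $(x,-x)$, with $x$ uniform on $(0,1)$ under intervention and on $(1,2)$ under control. Apart from null sets, $x$ beats exactly the points of $(x,x+1)$ modulo $2$, and loses to the rest. The population is therefore regular and tie-free. Each arm is totally ordered, so $w(P,F_a)$ is uniform on $(-1,1)$ in arm $a$. By (8), $V=4/3$.

**(c)** Write $n=2q+1$. Let type $t\in\{1,\dots,n\}$ beat types $t-1,\dots,t-q$ modulo $n$, and let $\mathcal T(t,s)\in\{-1,0,1\}$ record the result of $t$ against $s$.

Number the components $1,\dots,n-1$ by increasing priority, so that component $n-1$ is death. For each $s\le\min(t,n-1)$, an individual of type $t$ has event $s$ at time $s-\frac12+\frac14\mathcal T(t,s)$, plus independent uniform noise on $(-0.1,0.1)$. Types $t\le n-2$ are censored at time $t$.

For types $s<t$, no event of priority above $s$ occurs during common follow-up. Component $s$ then decides the comparison according to $\mathcal T$. Two individuals of the same type are ordered by the noise.

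Let each cluster distribution be that of a single type. Under intervention, give mass $2/n$ to each of $1,\dots,q$ and mass $1/n$ to $q+1$. Under control, give mass $1/n$ to $q+1$ and mass $2/n$ to each of $q+2,\dots,n$. The pooled law of the type is uniform, so the population is regular.

Within each arm the types are totally ordered. For ordered categories with masses $p_t$, the within-arm score has variance $(1-\sum p_t^3)/3$, the usual midrank variance. Here $\sum p_t^3=(4n-3)/n^3$, and (8) gives the claim.

**(d)** Breaking ties with independent uniform variables does not change $w$, so we may assume a total order without ties. Then $w(\delta_Y,F)$ has second moment $1/3$ when $Y\sim F$, for each of $F=F_0,F_1,H$. The Hoeffding decomposition of $\mathcal W$ gives $\int h_0^2\,dF_1+\int h_1^2\,dF_0\le1$. With $g=(h_0-h_1)/2$,
$$\int g^2dH=\frac12\int(h_0^2+h_1^2)\,dH-\frac13\le\frac14\Big(\frac23+1\Big)-\frac13=\frac1{12}.$$
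In a regular population, $w(P,F_0)=-w(P,F_1)=\int g\,dP$. Jensen's inequality gives $V\le4\int g^2dH\le1/3$. ∎

## A.4 Proof of the bounds for random-effects models (Theorem 3.3)

An arbitrary test could exploit arithmetic features of the integer scores, so convergence in law is not enough. The next lemma gives convergence in total variation. Since $\sum_iS_i=0$, we identify $S$ with its first $M-1$ coordinates.

**Lemma A.4.** *Fix $M$ and $a>0$. Let $R_1,\dots,R_M$ be random distributions, possibly dependent. Suppose that each $R_i$ is a mixture of $B_1$, $B_0$ and a distribution $\iota Q_i$, with weight at least $a$ on $B_1$. Given them, let the clusters consist of $m$ independent draws each from $R_1,\dots,R_M$, and suppose that ties have probability zero.*

*Assume that $s=(\sum_lw(R_i,R_l))_{i<M}$ has a density. If $\xi$ is independent and uniform on $[0,2)^{M-1}$, then $\mathrm{TV}\{(S+\xi)/m^2,\ s\}\to0$ as $m\to\infty$.*

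*Proof.* In Steps 1 and 2 we condition on $R_1,\dots,R_M$. Constants depend only on $M$ and $a$.

*Step 1: small shifts of $S$.* We show that, for each coordinate vector $e_i$ and uniformly over integers $t$,
$$\mathrm{TV}(S,\ S+2te_i)\le C|t|m^{-3/2}+o(1). \tag{9}$$
Condition on which individuals are drawn from $B_1$, and on all other outcomes. With probability tending to one, every cluster has at least $am/2$ such individuals. Let $n\le Mm$ be their total number. Listed by increasing outcome, their cluster labels form a uniformly random arrangement. Exchanging a label $i$ at position $y$ with a label $M$ at position $y+g$ adds $2ge_i$ to $S$.

Let $J$ be the power of two in $(n/8,n/4]$. Fix the $J$ pairs of positions $(y,y+J)$ with $1\le y\le J$. Among the positions above $2J$, fix $\lfloor\sqrt n\rfloor$ pairs at each distance $1,2,4,\dots,J/2$, all mutually disjoint. A greedy choice succeeds for large $n$: each distance has at least $3n/8$ candidate pairs, and only $O(\sqrt n\log n)$ positions are used.

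Call a pair *active* if its labels are $i$ and $M$ in either order. Each pair is active with probability at least some $c>0$, and the indicators for disjoint pairs have covariance $O(1/n)$. By Chebyshev's inequality, with probability $1-O(n^{-1/2}\log n)$ there is an active pair at every distance below $J$, and there are $N\ge cJ/2$ active pairs at distance $J$.

Select these $N$ pairs and the first active pair at each smaller distance. Condition on everything except the orientations of the selected pairs, which are independent and fair. Then
$$S=\text{constant}+2(U+JK)e_i,$$
where $U$ is uniform on $\{0,\dots,J-1\}$ and $K$ is an independent $\mathrm{Bin}(N,\frac12)$ variable. The law of $U+JK$ is unimodal, so its distance from its unit shift equals its largest atom. This atom is at most $1/(J\sqrt N)=O(m^{-3/2})$. The triangle inequality gives (9).

*Step 2: Gaussian approximation.* Put $Y_m=(S+\xi-m^2s)/m^{3/2}$. For any real vector $y$, we can write $\xi+y$ as $\xi'$ plus an even integer vector. Here $\xi'$ has the law of $\xi$, and the integer vector is a function of $\xi'$ within a bounded distance of $y$. Hence (9) gives
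$$\mathrm{TV}(Y_m,Y_m+y)\le C\|y\|+o(1),$$
uniformly in $y$. If $G$ is an independent standard normal vector and $\delta>0$, it follows that $\mathrm{TV}(Y_m,Y_m+\delta G)\le C\delta+o(1)$.

The central limit theorem for multisample U-statistics gives $Y_m\to N(0,\Gamma)$ in law, where $\Gamma$ is a bounded measurable function of $R_1,\dots,R_M$. The densities of $Y_m+\delta G$ therefore converge pointwise. By Scheffé's lemma, $Y_m+\delta G\to N(0,\Gamma+\delta^2I)$ in total variation.

*Step 3: removing the conditioning.* By dominated convergence, $(S+\xi)/m^2$ is within $C\delta+o(1)$ in total variation of
$$s+m^{-1/2}(\Gamma+\delta^2I)^{1/2}G .$$
At a further cost of $\delta$, replace $\Gamma$ by a uniformly close function with finitely many values. On the event where it takes a given value, $s$ has a sub-probability density. Convolving that density with a Gaussian of scale $m^{-1/2}$ changes it by $o(1)$ in $L^1$. Let $m\to\infty$ and then $\delta\to0$. ∎

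*Proof of Theorem 3.3.* Take a tie-free regular population $\Pi$, and draw $Q_i\sim\Pi_{A_i}$ independently of the $b_i$. Consider the random-effects model with cluster distributions
$$R_i=(1-\varepsilon)\iota Q_i+\varepsilon G_{1/2+b_i/\varepsilon^2}.$$
It is tie-free. By (6), $w(R_i,R_l)=\lambda w(Q_i,Q_l)+b_i-b_l$, so its net benefit is zero.

Use the notation of Lemma A.3, where now $h=0$ and $\sum_ix_i=0$. Put $\Theta=\mu_1-\mu_0$, so that $|\Theta|\le\lambda$ and $\mu_{A_i}=\psi_i\Theta/2$. With $\bar b=M^{-1}\sum_lb_l$, the vector $s$ of Lemma A.4 has coordinates
$$s_i=M(b_i-\bar b+x_i).$$
For model (4) with $\theta$ drawn from the law of $\Theta$, it has coordinates
$$s_i'=M(b_i-\bar b+\psi_i\Theta/2).$$

Both vectors have densities, because $b$ has a density and is independent of the $Q_i$. In both constructions the weight on $B_1$ is at least $\varepsilon/4$. Lemma A.4 therefore applies to both.

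Without ties, each $S_i$ is a sum of $(M-1)m^2$ signs, so $S_i\equiv m\pmod2$. The same map thus recovers $S$ from $S+\xi$ in both constructions. It follows that
$$\limsup_{m\to\infty}\mathbb E\,\beta_{M,m}(\Theta)\le\alpha+\mathrm{TV}(s,s'). \tag{10}$$

For (a), let $\Pi$ consist of the dice of Section 4 with fair signs, made tie-free and mapped through $\kappa$ as in Section A.3. By (5), $x_i=\lambda\psi_iZ/(8M)$. Hence $s=s'$ and $\Theta=\lambda Z/(4M)$, and (10) is the claim.

For (b), Lemma A.3 gives $\mathrm{TV}(s,s')\to0$ and $\sqrt M\,\Theta\to N(0,\lambda^2V(\Pi))$ in law. The expectation in (10) is at least $\mathbb P(|\Theta|\ge\Delta/\sqrt M)$ times the infimum in the statement. Letting $M\to\infty$ completes the proof. ∎
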